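\documentclass[10pt]{article}

\usepackage[a4paper,left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\tr}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}

\title{A short convergence proof for asynchronous\\
multiplicative coarse-space correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gbikpi-Benissan and Magoul\`es gave a spectral condition for the
convergence of asynchronous iterations with multiplicative coarse-space
correction. This paper derives its sufficiency from a one-line error identity
and an entry-wise limit superior, without calling on any asynchronous
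convergence theorem. The proof covers the global iteration for arbitrary
weights and the subdomain-wise recursion for $0/1$ weights, with any overlap
and possibly unbounded delays. The condition is checked directly for
$\mathsf M$-matrices with nonnegative weights, exact local solves and a
Galerkin coarse problem on a subset of the unknowns. The original statement
also admits fractional weights in the subdomain-wise recursion, but an example
with four unknowns shows that it is false there. In the same
$\mathsf M$-matrix setting, averaging the shared unknowns restores convergence.
\end{abstract}

\section{Introduction}

Consider a nonsingular linear system
\[
A x = b, \qquad A \in \mathbb{R}^{n \times n},
\]
with solution $x^{*}$. A two-level method with multiplicative correction
alternates the mappings
\begin{equation}
\label{eq:gh}
h(z) := z + N (b - A z), \qquad g(y) := y + M (b - A y),
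\end{equation}
where $N$ stands for a coarse solve and $M$ combines solves on $p$ subdomains.
Their error matrices are
\[
C := I - N A, \qquad T := I - M A.
\]
A synchronous cycle multiplies the error by $TC$. When processes do not wait
for one another, each of them applies $h$ to its own outdated view of the
iterate, and this product no longer describes the method.

The theory of asynchronous iterations starts with \cite{CM69}. It was extended
in \cite{Bau78} to unbounded delays and to mappings with memory, and in
\cite{Ber83} to an abstract setting of nested sets. Asynchronous Schwarz
methods were analyzed in \cite{FSS97}, and additive coarse corrections were
made asynchronous in \cite{GRBCR18, WC19}. The multiplicative case is due to
Gbikpi-Benissan and Magoul\`es \cite{GM}. Their main result,
\cite[Theorem 1]{GM}, asserts convergence if
\begin{equation}
\label{eq:cond}
\rho\Big(\sum_{r=1}^{p} |T D_{r} C|\Big) < 1,
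\end{equation}
where $D_{1} + \cdots + D_{p} = I$ is the diagonal partition of unity attached
to the subdomains. Its proof, the only one we know of, expands the nested
delays, assembles a global mapping $F$ of $p$ vectors, shows that $F$ is
contracting, and invokes the nonlinear theorem of \cite{Bau78}. The application
to $\mathsf M$-matrices, \cite[Theorem 2]{GM}, further relies on the two-level
theory of \cite{FS01}.

Two observations remove the expansions and the appeal to \cite{Bau78}. First,
$F$ factors through $h$ and $g$, both of which fix $x^{*}$, so its error
matrices $T D_{r} C$ can be read off at once. Second, delays leave a limit
superior unchanged. If $H$ is the matrix in \eqref{eq:cond}, the entry-wise
limit superior $\ell$ of the absolute error therefore satisfies
$\ell \le H \ell$, which forces $\ell = 0$. The whole argument consists of
Lemma \ref{lem:limsup} and Theorem \ref{theo:main} below.

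The ingredients are classical. The statement of Lemma \ref{lem:limsup} is
essentially the affine case of Baudet's theorem. Bounding the iterates before
proving their decay is the usual plan, and passing to a limit superior is a
familiar device for delay inequalities. Close relatives are
\cite[Lemma 3.2]{FJ23} for scalar sequences and \cite{FCJ14} for positive
systems. Compared with the usual proofs, the one given here needs neither a
weighted norm obtained from Perron--Frobenius theory nor an induction over
successive groups of iterations.

One point of scope must be made plain. Theorem \ref{theo:main} gives
convergence of the asynchronous iterations of $F$ for arbitrary weights, which
is what the argument of \cite{GM} establishes. It gives convergence of the
subdomain-wise recursion displayed in \cite{GM} for $0/1$ weights, a class
that contains block-Jacobi and restricted additive Schwarz \cite{CS99} with any
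overlap. That recursion is also allowed fractional weights in \cite{GM}. We do
not prove that case, because it is false (Proposition \ref{prop:counter}).

Section \ref{sec:bg} sets out the iterative models. Section \ref{sec:theo}
proves the main theorem, then treats $\mathsf M$-matrices and damped
corrections. Section \ref{sec:impl} gives the counterexample and a remedy, and
Section \ref{sec:concl} concludes.

\section{Computational background}
\label{sec:bg}

\subsection{Asynchronous iterative methods}

Write $[x]_{i}$ for the $i$-th entry of a vector $x$. Given a mapping
$F : (\mathbb{R}^{n})^{m} \to \mathbb{R}^{n}$, we call
$(x^{k})_{k \ge 0}$ an \emph{asynchronous iteration of $F$} if
\begin{equation}
\label{eq:ai}
[x^{k+1}]_{i} =
\begin{cases}
[F(z_{1}, \ldots, z_{m})]_{i}, & i \in J_{k},\\
[x^{k}]_{i}, & i \notin J_{k},
\end{cases}
\end{equation}
under the following two requirements. Each index $i$ belongs to infinitely many
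sets $J_{k}$. Each entry $[z_{r}]_{j}$ equals $[x^{t}]_{j}$ for some $t$ with
$\sigma(k) \le t \le k$, where $\sigma(k) \ge 0$ and $\sigma(k) \to \infty$.
The index $t$ may depend on $k$, $i$, $r$ and $j$. This is the model with
memory of \cite{Bau78}, with delays that may also vary with the updated entry.

\subsection{Coarse-space correction}

A \emph{selection matrix} is a matrix made of distinct rows of $I$. For
$s \in \{1, \ldots, p\}$, let the selection matrix $R_{s}$ pick the unknowns of
subdomain $s$, let $W_{s}$ be a diagonal matrix of weights, and let $M_{s}$ be
any square matrix of the same order. Set
\[
D_{s} := R_{s}\tr W_{s} R_{s}, \qquad
M := \sum_{s=1}^{p} R_{s}\tr W_{s} M_{s} R_{s}, \qquad
N := \widetilde P \widetilde A^{-1} \widetilde R,
\]
where $\widetilde R$, $\widetilde P$ and $\widetilde A$ are any restriction,
prolongation and nonsingular coarse matrix. We assume throughout that
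$\sum_{s} D_{s} = I$. Since $R_{s} R_{s}\tr = I$, we have
$D_{s} R_{s}\tr = R_{s}\tr W_{s}$.

The method appears in two forms in \cite{GM}. The \emph{global form} is the
iteration \eqref{eq:ai} of
\begin{equation}
\label{eq:F}
F(z_{1}, \ldots, z_{p}) := g\Big(\sum_{r=1}^{p} D_{r}\, h(z_{r})\Big).
\end{equation}
Process $r$ corrects its view $z_{r}$, the results are glued together, and the
subdomain solves follow. This is the mapping $F$ of the proof of
\cite[Theorem 1]{GM}, in factored form.

In the \emph{local form}, process $s$ holds a vector $x_{s}^{k}$ on its
subdomain and computes
\begin{equation}
\label{eq:local}
\left\{
\begin{aligned}
z_{s}^{k} & := \textstyle\sum_{q=1}^{p} R_{q}\tr W_{q}\,
   x_{q}^{\delta_{s,q}(k)},\\
\chi_{s}^{k} & := x_{s}^{\delta_{s,s}(k)} + R_{s} N (b - A z_{s}^{k}),\\
y_{s}^{k} & := \textstyle\sum_{r=1}^{p} R_{r}\tr W_{r}\,
   \chi_{r}^{\delta_{s,r}(k)},\\
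x_{s}^{k+1} & = \chi_{s}^{\delta_{s,s}(k)} + M_{s} R_{s} (b - A y_{s}^{k})
   \qquad \text{if } s \in S_{k},
\end{aligned}
\right.
\end{equation}
with $x_{s}^{k+1} = x_{s}^{k}$ if $s \notin S_{k}$. Each $s$ belongs to
infinitely many sets $S_{k}$, and the delay functions satisfy
$0 \le \delta_{s,r}(k) \le k$ and $\delta_{s,r}(k) \to \infty$. This is the
shared/replicated model of \cite{GM}, with names given to the two sums. We say
that it converges if the assembled iterate
\[
x^{k} := \sum_{s=1}^{p} R_{s}\tr W_{s}\, x_{s}^{k}
\]
tends to $x^{*}$. Local entries of weight zero have no influence on $x^{k}$.

\section{Theoretical results}
\label{sec:theo}

\subsection{Preliminaries}

Absolute values, maxima, limits superior and inequalities, including strict
ones, are taken entry by entry. The vector of ones is $\one$, and $\rho$ is the
spectral radius. Recall that $\rho(H) < 1$ if and only if $H^{j} \to 0$, and
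that $\sum_{j} H^{j}$ then converges.

\begin{lemma}
\label{lem:limsup}
Suppose that
$F(z_{1}, \ldots, z_{m}) - x^{*} = \sum_{r=1}^{m} B_{r} (z_{r} - x^{*})$ for
all $z_{1}, \ldots, z_{m}$, and that $H := \sum_{r=1}^{m} |B_{r}|$ satisfies
$\rho(H) < 1$. Then every asynchronous iteration of $F$ converges to $x^{*}$.
\end{lemma}
\begin{proof}
Put $e^{k} := |x^{k} - x^{*}|$. By the triangle inequality,
\begin{equation}
\label{eq:step}
[e^{k+1}]_{i} \le \Big[H \max_{\sigma(k) \le t \le k} e^{t}\Big]_{i}
\qquad \text{for } i \in J_{k}.
\end{equation}
The vector $v := \sum_{j \ge 0} H^{j} e^{0}$ satisfies $e^{0} \le v$ and
$H v \le v$, so $e^{k} \le v$ for all $k$ by induction. Hence
$\ell := \limsup_{k} e^{k}$ is finite. Entry $i$ is updated infinitely often
and is constant between updates, so $[\ell]_{i}$ is the limit superior of the
left side of \eqref{eq:step} over those $k$ with $i \in J_{k}$. As
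$\sigma(k) \to \infty$, that of the right side is at most $[H \ell]_{i}$. Thus
$\ell \le H \ell$, and so $0 \le \ell \le H^{j} \ell \to 0$.
\end{proof}

If several starting vectors are prescribed, as in \cite{Bau78}, the same proof
applies with $e^{0}$ replaced by the maximum of their absolute errors.

\subsection{Shared/replicated coarse problem}

\begin{theorem}
\label{theo:main}
Assume that $\rho\big(\sum_{r=1}^{p} |T D_{r} C|\big) < 1$.
\begin{enumerate}[(i)]
\item For arbitrary weights, every asynchronous iteration of \eqref{eq:F}
converges to $x^{*}$.
\item If all weights are $0$ or $1$, the local form \eqref{eq:local} converges
from any starting vectors.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $h(z) - x^{*} = C (z - x^{*})$, $g(y) - x^{*} = T (y - x^{*})$ and
$\sum_{r} D_{r} = I$. Therefore
\[
F(z_{1}, \ldots, z_{p}) - x^{*} = \sum_{r=1}^{p} T D_{r} C\, (z_{r} - x^{*}),
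\]
and Lemma \ref{lem:limsup} applies.

(ii) We check that $(x^{k})$ is an asynchronous iteration of $F$. The $D_{s}$
now project onto disjoint sets of coordinates, so, for any local vectors
$u_{r}$,
\begin{equation}
\label{eq:own}
D_{s} \sum_{r=1}^{p} R_{r}\tr W_{r}\, u_{r} = R_{s}\tr W_{s}\, u_{s}.
\end{equation}
Multiply the second and fourth lines of \eqref{eq:local} by $R_{s}\tr W_{s}$,
and apply \eqref{eq:own} to the sums defining $z_{s}^{k}$, $y_{s}^{k}$, $M$ and
$x^{k}$. The four lines become
\begin{equation}
\label{eq:four}
\begin{aligned}
z_{s}^{k} & = \textstyle\sum_{q} D_{q}\, x^{\delta_{s,q}(k)}, &
R_{s}\tr W_{s}\, \chi_{s}^{k} & = D_{s}\, h(z_{s}^{k}),\\
y_{s}^{k} & = \textstyle\sum_{r} D_{r}\, h\big(z_{r}^{\delta_{s,r}(k)}\big),
\qquad &
D_{s}\, x^{k+1} & = D_{s}\, g(y_{s}^{k}) \quad (s \in S_{k}),
\end{aligned}
\end{equation}
while $D_{s} x^{k+1} = D_{s} x^{k}$ for $s \notin S_{k}$. This is
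\eqref{eq:ai}, where $J_{k}$ collects the coordinates of the $D_{s}$ with
$s \in S_{k}$, and
$\sigma(k) = \min_{s,r,q} \delta_{r,q}(\delta_{s,r}(k)) \to \infty$.
\end{proof}

\begin{remark}
For nonnegative weights, $0 \le \sum_{r} |T D_{r} C| \le |T| |C|$. Comparing
powers shows that $\rho(|T| |C|) < 1$ implies \eqref{eq:cond}, which is the
criterion of \cite[Lemma 1]{GM}.
\end{remark}

An $\mathsf M$-matrix is a nonsingular matrix whose off-diagonal entries are
nonpositive and whose inverse is nonnegative. For such matrices,
\eqref{eq:cond} can be checked on one vector, using the implication
\begin{equation}
\label{eq:test}
H \ge 0, \quad w > 0, \quad H w < w \qquad \Longrightarrow \qquad \rho(H) < 1.
\end{equation}
Indeed, $H w \le \gamma w$ for some $\gamma < 1$, so
$0 \le H^{j} w \le \gamma^{j} w$ and $H^{j} \to 0$. The test vector and the
sign properties in the next proof come from \cite{BFNS01, FS01}. We derive them
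here to keep the argument self-contained.

\begin{theorem}
\label{theo:mmatrix}
Let $A$ be an $\mathsf M$-matrix, and let $W_{s} \ge 0$ and
$M_{s} = (R_{s} A R_{s}\tr)^{-1}$ for all $s$. Let $\widetilde R$ be a
selection matrix, $\widetilde P = \widetilde R\tr$ and
$\widetilde A = \widetilde R A \widetilde R\tr$. Then \eqref{eq:cond} holds.
Hence the global form converges, and so does the local form if all weights are
$0$ or $1$.
\end{theorem}
\begin{proof}
Put $w := A^{-1} \one$, which is positive because $A^{-1} \ge 0$ has no zero
row. For a selection matrix $Q$, write
\[
Q A = A_{Q} Q - K, \qquad A_{Q} := Q A Q\tr, \qquad K := - Q A (I - Q\tr Q).
\]
Only off-diagonal entries of $A$ enter $K$, so $K \ge 0$ and
$A_{Q} Q w = \one + K w > 0$. Write $A_{Q} = \alpha (I - B)$ with $\alpha > 0$
and $B \ge 0$. Then $B Q w < Q w$, so $\rho(B) < 1$ by \eqref{eq:test}, and
$A_{Q}^{-1} = \alpha^{-1} \sum_{j} B^{j} \ge 0$. In particular, the inverses in
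the statement exist and $A_{Q}^{-1} \one > 0$. It follows that
\[
E_{Q} := I - Q\tr A_{Q}^{-1} Q A = (I - Q\tr Q) + Q\tr A_{Q}^{-1} K \ge 0,
\qquad
E_{Q} w = w - Q\tr A_{Q}^{-1} \one.
\]
Thus $C = E_{\widetilde R} \ge 0$ and $C w \le w$. Likewise
$T = \sum_{s} D_{s} E_{R_{s}} \ge 0$, and
$T w = w - \sum_{s} R_{s}\tr W_{s} M_{s} \one < w$ because every unknown has a
positive weight in some subdomain. The matrix in \eqref{eq:cond} therefore
equals $T C$, and $T C w \le T w < w$. Conclude by \eqref{eq:test} and
Theorem \ref{theo:main}.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 2]{GM} that $\widetilde R$ share a row with
every $R_{s}$ is not needed. We read the restriction in that theorem as a
selection matrix, as in the results of \cite{FS01} on which it rests. Some such
assumption is necessary, since the $\mathsf M$-matrix
$\left[\begin{smallmatrix} 1 & -2\\ 0 & 1 \end{smallmatrix}\right]$ and
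$\widetilde R = [\,1 \ \ 1\,]$ give $\widetilde A = 0$.
\end{remark}

\subsection{Damping and centralized/distributed coarse problem}

Two damped variants, with a factor $\theta > 0$, are studied in \cite{GM}. Both
replace the second line of \eqref{eq:local} by
\begin{equation}
\label{eq:damped}
\chi_{s}^{k} := x_{s}^{\delta_{s,s}(k)}
  + \theta R_{s} N (b - A \bar z_{s}^{k}).
\end{equation}
In the replicated variant, $\bar z_{s}^{k} = z_{s}^{k}$. In the centralized
one, $\bar z_{s}^{k} = z_{0}^{\delta_{s,0}(k)}$, where $z_{0}^{k}$ is given by
the first line of \eqref{eq:local} for an additional process $0$, whose delay
functions meet the same requirements. A common global form is
\[
F_{\theta}(z_{1}, \ldots, z_{p}, \bar z_{1}, \ldots, \bar z_{p})
:= g\Big(\sum_{r=1}^{p} D_{r}
   \big(z_{r} + \theta N (b - A \bar z_{r})\big)\Big).
\]
Theorems 3 and 4 of \cite{GM} assume one-level convergence, which is used there
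in the form $\rho(|T|) < 1$. Under this hypothesis, one statement covers both
variants.

\begin{theorem}
\label{theo:damped}
Let $W_{s} \ge 0$ for all $s$, let $\rho(|T|) < 1$, and put
$w := (I - |T|)^{-1} \one$. If $\theta\, |T|\, |N A|\, w < \one$, then every
asynchronous iteration of $F_{\theta}$ converges to $x^{*}$. If moreover all
weights are $0$ or $1$, both variants \eqref{eq:damped} converge.
\end{theorem}
\begin{proof}
The error matrices of $F_{\theta}$ are $T D_{r}$ and $-\theta T D_{r} N A$ for
$r \in \{1, \ldots, p\}$. The sum $H$ of their absolute values is at most
$|T| + \theta |T| |N A|$. Since $w \ge \one$ and $|T| w = w - \one$, we get
$H w < w$, so \eqref{eq:test} and Lemma \ref{lem:limsup} apply. For $0/1$
weights, \eqref{eq:four} holds with $h(z_{r}^{t})$ replaced by
$z_{r}^{t} + \theta N (b - A \bar z_{r}^{t})$. The entries of
$\bar z_{r}^{t}$ are past entries of the assembled iterate, with indices that
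tend to infinity with $t$. Hence $(x^{k})$ is an asynchronous iteration of
$F_{\theta}$.
\end{proof}

\section{Implementation aspects}
\label{sec:impl}

\subsection{Fractional weights}

In passing from \eqref{eq:local} to $F$, the proof in \cite{GM} treats the
delayed local vectors as restrictions of one global vector. For $0/1$ weights,
this is justified by \eqref{eq:own}. For fractional weights, the copies of a
shared unknown can differ, and the difference matters.

\begin{proposition}
\label{prop:counter}
There is an instance with $n = 4$, $p = 3$ and weights in $\{1, 1/3\}$ in which
the assembled iterates of \eqref{eq:local} are unbounded, although $T = 0$, the
hypotheses of Theorem \ref{theo:mmatrix} hold, $\widetilde R$ shares a row with
every $R_{s}$, and no delay exceeds $2$.
\end{proposition}
\begin{proof}
Take $A = I$ and $b = 0$. For $s \in \{1, 2, 3\}$, let $R_{s}$ select the
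unknowns $s$ and $4$, with $W_{s} = \operatorname{diag}(1, 1/3)$ and
$M_{s} = I$. Let $\widetilde R$ select the unknowns $1$, $2$, $3$. Then $M = I$,
$T = 0$ and $N = \operatorname{diag}(1, 1, 1, 0)$. Choose
\[
S_{k} = \{1, 2, 3\}, \qquad \delta_{s,s}(k) = k, \qquad
\delta_{s,r}(k) = 3 \lfloor k/3 \rfloor \quad (r \ne s),
\]
and start from $x_{s}^{0} = R_{s} (0, 0, 0, 1)\tr$. By symmetry, the three
copies of unknown $4$ have a common value $a_{k} = [x^{k}]_{4}$. The coarse
correction leaves them unchanged, so
\[
a_{k+1} = a_{k} - \tfrac{1}{3} \big(a_{k} + 2 a_{3 \lfloor k/3 \rfloor}\big)
        = \tfrac{2}{3} \big(a_{k} - a_{3 \lfloor k/3 \rfloor}\big).
\]
This gives $a_{3j+1} = 0$, $a_{3j+2} = -\frac{2}{3} a_{3j}$ and
$a_{3j+3} = -\frac{10}{9} a_{3j}$. Hence $a_{3j} = (-10/9)^{j}$.
\end{proof}

Theorems 1 and 2 of \cite{GM} thus fail for the local form with unrestricted
weights. The example says nothing against restricted additive Schwarz. We note
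that \cite{GRBCR18} assumes $0/1$ weights when deriving the local form of that
method, by the same reasoning as in \eqref{eq:own}.

\subsection{Averaging the shared unknowns}

The divergence above arises because each process adds its update to its own
copy, while the residual is computed from the average. Following the weighted
Schwarz methods of \cite{FSS97}, one can start from the average instead. The
second and fourth lines of \eqref{eq:local} then become
\begin{equation}
\label{eq:avg}
\chi_{s}^{k} := R_{s}\, h(z_{s}^{k}), \qquad
x_{s}^{k+1} = R_{s}\, y_{s}^{k} + M_{s} R_{s} (b - A y_{s}^{k})
\quad \text{if } s \in S_{k}.
\end{equation}
For $0/1$ weights, \eqref{eq:own} shows that the assembled iterates are the
same as before.

\begin{proposition}
\label{prop:avg}
Under the hypotheses of Theorem \ref{theo:mmatrix}, the local form modified by
\eqref{eq:avg} converges for all nonnegative weights.
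\end{proposition}
\begin{proof}
Put $u_{s}^{k} := R_{s}\tr W_{s} (x_{s}^{k} - R_{s} x^{*})$, so that
$x^{k} - x^{*} = \sum_{s} u_{s}^{k}$. For $s \in S_{k}$,
\[
u_{s}^{k+1} = D_{s} E_{R_{s}} (y_{s}^{k} - x^{*})
= D_{s} E_{R_{s}} \sum_{r=1}^{p} D_{r} C
  \sum_{q=1}^{p} u_{q}^{\delta_{r,q}(\delta_{s,r}(k))}.
\]
Let $U$ be the block column of the matrices $D_{s} E_{R_{s}}$, and let
$V := [\,I \ \cdots \ I\,]$. The stacked vectors
$(u_{1}^{k}, \ldots, u_{p}^{k}) \in \mathbb{R}^{np}$ form an asynchronous
iteration of the linear mapping with matrices $B_{r} = U D_{r} C V \ge 0$.
Their sum is $U C V$, and $\rho(U C V) = \rho(V U C) = \rho(T C) < 1$ by the
proof of Theorem \ref{theo:mmatrix}. Lemma \ref{lem:limsup}, with fixed point
$0$, gives $u_{s}^{k} \to 0$ for every $s$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The convergence condition of \cite{GM} follows from factoring the iteration
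mapping and taking one limit superior. This settles the global form for
arbitrary weights and the local form for $0/1$ weights, and the same lemma
handles sufficiently damped corrections when the weights are nonnegative and
$\rho(|T|) < 1$. With fractional weights, the local form can diverge even for
$A = I$. In the $\mathsf M$-matrix setting of Theorem \ref{theo:mmatrix},
starting each step from the averaged values removes this defect.

\end{document}
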